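\documentclass[twocolumn]{article}
\usepackage[margin=1.7cm,columnsep=20pt]{geometry}
\usepackage{mathpazo}
\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage[square,numbers]{natbib}
\usepackage{mathtools,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbf{E}}
\newenvironment{result}[1]{\par\smallskip\noindent\textbf{#1.}\ \itshape}{\par\smallskip}

\title{Weighted Policy Gradients: The Exact Cost of Preserving\\ Bellman's Principle of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent Sutton and Barto compare policies as follows \citep[Section 3.6]{SB}:
\begin{quote}
\textit{A policy $\pi$ is defined to be better than or equal to a policy $\pi'$ if its expected return is greater than or equal to that of $\pi'$ for all states.}
\end{quote}
This partial ordering carries Bellman's principle of optimality \citep{Bellman} into reinforcement learning. We say that an objective $J$ \emph{preserves the ordering} if $J(\pi)\geq J(\pi')$ whenever $v_\pi\geq v_{\pi'}$ in every state. It does so \emph{strictly} if, for such policies, $J(\pi)=J(\pi')$ only when $v_\pi=v_{\pi'}$.

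The start-state objective, $\rho(\theta)=\E[v_\theta(S_0)]$, preserves the ordering, though not strictly. Its gradient scales the update at time $t$ by $\gamma^t$ \citep{Sutton2000}, so late decisions count for little. To avoid this, Thomas et al.\ \citep{CPG} introduced the classical objective, $f(\theta)=\frac1h\sum_{t=0}^{h-1}\E[v_\theta(S_t)]$, and derived an on-policy expression for $\nabla f$. They observed that $f$ does not preserve the ordering, and they left the use of baselines open.

We extend their gradient theorem to a necessary and sufficient condition. The extension yields an on-policy gradient, compatible with baselines, for an objective that strictly preserves the ordering. We then prove that in the worst case no order-preserving objective discounts late decisions less than this one does.

Fix the horizon $h$, the discount $\gamma\in[0,1]$, and the number of actions $b\geq2$.\footnote{Markov decision processes (MDPs) are finite, every state is reachable, and $S_h$ is always the terminal absorbing state, where the policy is uniform. Policies give every action positive probability and are smooth in $\theta\in\mathbb R^n$. As in \citep{CPG}, $v_\theta$ and $q_\theta$ are the discounted value functions. Expectations are under the current policy, and $0^0=1$.} Let $P_t=\pi(S_t,A_t,\theta)$ and $\psi_t=\partial\ln\pi(S_t,A_t,\theta)/\partial\theta$. We consider every update of the form
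\begin{equation}\label{eq:F}
F_w(\theta)=\E\left[\sum_{t=0}^{h-1}q_\theta(S_t,A_t)\sum_{i=0}^{t}w(i,t)\,\psi_i\right],
\end{equation}
where each weight $w(i,t)$ is a smooth function of $(p_0,\dots,p_{t-1})\in(0,1)^t$, evaluated at $(P_0,\dots,P_{t-1})$. Let $c_0=w(0,0)$, let $c_t=w(t,t)-\gamma w(t-1,t-1)$ for $t\geq1$, and let
\[
J_c(\theta)=\E\left[\sum_{t=0}^{h-1}c_t\,v_\theta(S_t)\right].
\]
The supplementary material proves the following theorem and the results after it.

\begin{result}{Theorem 1}
\textup{\textbf{(a)}} If
\begin{equation}\label{eq:cond}
w(i,t)=\frac{\partial (p_i c_t)}{\partial p_i}\quad\text{for all }i<t<h,
\end{equation}
then $F_w=\nabla J_c$ for every MDP and parameterized policy.
\textup{\textbf{(b)}} If \eqref{eq:cond} fails at any point, then every smooth compactly supported vector field on $\mathbb R^n$ equals $F_w$ for some MDP with at most $(n+1)h$ nonterminal states and some parameterized policy.
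\end{result}

So an update is either always a gradient or can follow arbitrary dynamics. Every smooth choice of the functions $c_t$ arises from exactly one $w$ satisfying \eqref{eq:cond}. The choice $c_t=1/h$ gives the theorem of Thomas et al., and $c=(1,0,\dots,0)$ gives $\nabla\rho$. Constant weights with $w(i,t)=0$ for $i<t$ satisfy \eqref{eq:cond} only if $w(t,t)=\gamma^tw(0,0)$. Hence, for $\gamma<1$ and $h\geq2$, case \textbf{(b)} contains the common practice of dropping $\gamma^t$ \citep{Thomas2014} and the intermediate weightings of Tang et al.\ \citep{Tang}. Neither preconditioning nor a restriction to simple policies repairs these updates.

\begin{result}{Corollary 1}
Suppose that \eqref{eq:cond} fails.
\textup{\textbf{(a)}} There are an MDP and a two-parameter policy such that, for every smooth symmetric positive definite $G(\theta)$, including the Fisher matrix $\E[\sum_t\psi_t\psi_t^\top]$, every solution of $\dot\theta=G^{-1}F_w$ that starts in $\frac12\leq\|\theta\|\leq2$ approaches a nonconstant periodic orbit.
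\textup{\textbf{(b)}} If the weights are constants, then on any closed ball any smooth vector field can be approximated arbitrarily well in $C^1$ by $F_w$, for some MDP and some softmax policy with logits affine in $\theta$. The same holds for $G^{-1}F_w$ with $G$ the Fisher matrix.
\end{result}

Nota and Thomas \citep{NT} proved that the update without $\gamma^t$ need not be a gradient and can approach a pessimal policy. They point out that their argument does not cover natural gradients, and that a field can increase an objective without being its gradient. Corollary 1 settles both matters, since no function increases all the way around a periodic orbit. The known guarantees for this update concern tabular policies \citep{Laroche,Wang} or $\gamma$ near one \citep{Nota,Wang}. In other settings, Czarnecki et al.\ \citep{Czarnecki} found cycles in on-policy distillation and removed them with a correction term, and Andrade et al.\ \citep{Andrade} showed that learning in games can approximate arbitrary dynamics.

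We next determine which of the gradients in Theorem 1 respect the ordering. Let $L_t=\prod_{j<t}(bp_j)^{-1}$, which is the likelihood ratio of the uniformly random policy to the current one.

\begin{result}{Theorem 2}
$J_c$ preserves the ordering in every MDP if and only if $c_t=\beta_tL_t$ for constants $\beta_t\geq0$. It does so strictly if every $\beta_t$ is positive.
\end{result}

Exactly one of these objectives has $\E[w(t,t)]=1$ for all $t$, and so gives every time step the same average weight:
\[
g(\theta)=\rho(\theta)+(1-\gamma)\sum_{t=1}^{h-1}\sum_{s}\Pr(S_t{=}s\,|\,\text{uniform})\,v_\theta(s).
\]
For $\gamma<1$ it strictly preserves the ordering. By Theorem 1, its gradient is
\begin{equation}\label{eq:lam}
\E\left[\sum_{t=0}^{h-1}\lambda_t\,q_\theta(S_t,A_t)\,\psi_t\right],
\end{equation}
where $\lambda_0=1$ and $\lambda_t=\gamma\lambda_{t-1}+(1-\gamma)L_t$. Since $\lambda_t$ is determined before $A_t$ is drawn, any function of $S_t$ can be subtracted from $q_\theta(S_t,A_t)$ as a baseline. Since $L_t\geq b^{-t}$, on every trajectory
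\[
\lambda_t\geq\kappa_t\coloneqq\gamma^t+(1-\gamma)\sum_{k=1}^{t}\gamma^{t-k}b^{-k}.
\]

The ingredients of $g$ are known. It averages $v_\theta$ against a fixed measure, as restart and excursion objectives do \citep{KL,Degris}. That measure is the state weighting of Nota and Thomas \citep{NT} evaluated at the uniform policy. The recursion for $\lambda_t$ is an on-policy form of the emphatic weighting used by Imani et al.\ \citep{Imani,Graves}. What is new about $g$ is the uniqueness above and the optimality below. The latter holds against all differentiable objectives, including those that are nonlinear in $v_\theta$ or are designed with full knowledge of the MDP.

\begin{result}{Theorem 3}
\textup{\textbf{(a)}} If a continuously differentiable function $J$ of the policy preserves the ordering in an MDP, then under every parameterization $\nabla J$ has the form \eqref{eq:lam}, with weights $\lambda_t\geq0$ determined by the policy and the history up to $S_t$.
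\textup{\textbf{(b)}} For each $1\leq t<h$ there is an MDP in which the following holds for every such $J$ whose weights satisfy $\E[\lambda_k]\leq1$ for all $k$ and all policies. For each $\delta\in(0,1)$ there are a policy and a state $x$, where the action affects the reward, such that $\Pr(S_t{=}x)\geq1-\delta$ and
\[
\lambda_t\leq\frac{\kappa_t}{1-\delta}\quad\text{when }S_t=x.
\]
If also $\E[\lambda_t^2]$ is bounded over policies, then $\lambda_t\leq\gamma^t$ when $S_t=x$.
\end{result}

The condition $\E[\lambda_k]\leq1$ fixes the scale of $J$. Both bounds are sharp: $g$ attains $\kappa_t$ and $\rho$ attains $\gamma^t$, in every MDP and for all $t$ at once. When $b\gamma>1$ we have $\kappa_t\leq\big(1+\frac{1-\gamma}{b\gamma-1}\big)\gamma^t$, which is less than $1.011\,\gamma^t$ for $\gamma=0.99$. Thus an objective cannot both preserve the ordering and, like $Q$-learning, give full weight to each state that the agent encounters. The compromise made in defining $f$ was unavoidable.

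The objective $g$ has drawbacks. The variance of its weights is unbounded as the policy becomes deterministic, and by Theorem 3 this is true of any order-preserving objective that guarantees more than $\gamma^t$. An agent that may begin episodes with random actions can avoid the ratios $L_t$, but not the bound $\kappa_t$. Also, our results concern expected updates and worst-case MDPs, and we have not tested $g$ empirically. Several questions remain: \textbf{1)} What replaces $\kappa_t$ for a given MDP? \textbf{2)} If we ask only that optimal policies maximize the objective, is there an undiscounted objective whose gradient can be estimated efficiently on-policy? \textbf{3)} Which properties of an MDP and a function approximator exclude the cycles of Corollary 1?

\vspace{0.2cm}
\hrule
\renewcommand{\bibsection}{}
\setlength{\bibsep}{0pt plus 0.3ex}
\onecolumn
\begin{center}\Large Supplementary Material\end{center}

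\noindent We prove the results in the order in which they were stated, beginning with \textbf{Theorem 1(a)}. Let $w$ be arbitrary. For a partial trajectory $\tau=(s_0,a_0,\dots,a_{t-1},s_t)$, write $p_j=\pi(s_j,a_j,\theta)$, and let $D(\tau)$ be the product of its initial-state and transition probabilities, which does not depend on $\theta$. Then
\[
\E[c_tv_\theta(S_t)]=\sum_\tau D(\tau)\,p_0\cdots p_{t-1}\,c_t\,v_\theta(s_t)
\qquad\text{and}\qquad
\nabla(p_0\cdots p_{t-1}c_t)=p_0\cdots p_{t-1}\sum_{i<t}\frac{\partial(p_ic_t)}{\partial p_i}\nabla\ln p_i .
\]
Following Thomas et al.\ \citep{CPG}, we split the gradient with the product rule:
\begin{equation}\label{eq:split}
\nabla J_c=\E\left[\sum_{t=0}^{h-1}c_t\nabla v_\theta(S_t)\right]+\E\left[\sum_{t=0}^{h-1}v_\theta(S_t)\sum_{i<t}\frac{\partial(p_ic_t)}{\partial p_i}\,\psi_i\right].
\end{equation}
Let $H_t$ be the history up to and including $S_t$. Differentiating the Bellman equation, as in \citep{Sutton2000}, gives $\nabla v_\theta(S_t)=\E[q_\theta(S_t,A_t)\psi_t+\gamma\nabla v_\theta(S_{t+1})\,|\,H_t]$, and $\nabla v_\theta(S_h)=0$. Since $H_t$ determines $c_t$, the first term of \eqref{eq:split} is
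\[
\E\left[\sum_{t=0}^{h-1}c_t\sum_{k=t}^{h-1}\gamma^{k-t}q_\theta(S_k,A_k)\psi_k\right]=\E\left[\sum_{k=0}^{h-1}w(k,k)\,q_\theta(S_k,A_k)\psi_k\right],
\]
because $\sum_{t\leq k}\gamma^{k-t}c_t$ telescopes to $w(k,k)$. These are the terms of \eqref{eq:F} with $i=t$. In a term with $i<t$, the factor $w(i,t)\psi_i$ is determined by $H_t$, so $q_\theta(S_t,A_t)$ can be replaced by its conditional mean $v_\theta(S_t)$. Therefore
\begin{equation}\label{eq:id}
F_w=\nabla J_c+\E\left[\sum_{t=0}^{h-1}v_\theta(S_t)\sum_{i<t}e(i,t)\,\psi_i\right],
\qquad\text{where}\quad e(i,t)=w(i,t)-\frac{\partial(p_ic_t)}{\partial p_i}.
\end{equation}
Condition \eqref{eq:cond} says that $e=0$, which proves part (a).

\medskip
We turn to \textbf{Theorem 1(b)}. First, fields of the form $F_w$ can be added. Given $N$ MDPs with policies that share $\theta$, place them side by side, start in each with probability $1/N$, and multiply all rewards by $N$. Since \eqref{eq:F} is linear in the rewards and in the initial distribution, the resulting field is the sum of the $N$ fields.

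Our building block is the \emph{chain of length $t$}. It has nonterminal states $s_0,\dots,s_t$ and starts in $s_0$. For $k<t$, action $1$ leads from $s_k$ to $s_{k+1}$. Every other state-action pair ends the episode. In $s_t$ the reward is $r$ for action $1$ and $-r$ otherwise, and all other rewards are zero. Let $p_k$ be the probability of action $1$ in $s_k$, with the other actions equally likely, and let $y=r(2p_t-1)$. By choosing $r$ and $p_t$ we can make $y$ any bounded smooth function of $\theta$. We have $\Pr(S_k{=}s_k)=p_0\cdots p_{k-1}$ and $v_\theta(s_k)=\gamma^{t-k}p_k\cdots p_{t-1}\,y$. On the event $S_k=s_k$ we have $P_j=p_j$ for all $j<k$. Hence
\begin{equation}\label{eq:chain}
J_c=y\,p_0\cdots p_{t-1}\sum_{k=0}^t\gamma^{t-k}c_k=y\,p_0\cdots p_{t-1}\,w(t,t).
\end{equation}

Suppose that \eqref{eq:cond} fails. Take the smallest $t$ for which some $e(i,t)$ is not identically zero, and fix such an $i$ and a point $\bar p$ where $e(i,t)\neq0$. In the chain of length $t$, hold $p_k=\bar p_k$ for all $k<t$ other than $i$, and let $p_i=x(\theta)$. In the expectation in \eqref{eq:id}, times before $t$ contribute nothing by minimality, and times after $t$ contribute nothing because the episode has ended. Also $\psi_k=0$ for all $k<t$ other than $i$. So \eqref{eq:id} and \eqref{eq:chain} give
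\begin{equation}\label{eq:B}
F_w=B(x,y)\coloneqq\nabla\big(\alpha(x)\,y\big)+\eta(x)\,y\,\nabla x,
\end{equation}
where $\alpha=p_0\cdots p_{t-1}w(t,t)$ and $\eta=e(i,t)\prod_{k<t,\,k\neq i}\bar p_k$ are viewed as smooth functions of $p_i$. The function $\eta$ has no zero on some open interval $I\subseteq(0,1)$ containing $\bar p_i$.

Let $X=(X_1,\dots,X_n)$ be the target field, and choose a smooth $\xi:\mathbb R\to I$ with $\xi'>0$. For $j=1,\dots,n$, set
\[
x_j=\xi(\theta_j),\qquad y_j=\frac{X_j(\theta)}{\eta(x_j)\,\xi'(\theta_j)} .
\]
Each $y_j$ is smooth and compactly supported, and hence bounded. By \eqref{eq:B}, $\sum_jB(x_j,y_j)=X+\nabla z$, where $z=\sum_j\alpha(x_j)y_j$ is also smooth and compactly supported. If $\alpha$ vanishes on $I$, then $z=0$ and these $n$ chains suffice. Otherwise choose a constant $x_0\in I$ with $\alpha(x_0)\neq0$ and add one more chain, with field $B(x_0,-z/\alpha(x_0))=-\nabla z$. The sum is then $X$, and there are at most $(n+1)(t+1)\leq(n+1)h$ nonterminal states. This proves Theorem 1.

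\medskip
For \textbf{Corollary 1(a)}, take a smooth function $\chi$ supported in $(\frac12,2)$ with $\chi(1)=1$. Apply the construction above to a smooth compactly supported field on $\mathbb R^2$ that, for $\|\theta\|\leq3$, equals
\[
X(\theta)=(1-\|\theta\|^2)\,\theta+\chi(\|\theta\|)\,(-\theta_2,\theta_1).
\]
The two summands are orthogonal and do not vanish together on the annulus $\frac12\leq\|\theta\|\leq2$, so $G^{-1}X$ has no zero there. On the two boundary circles, $\theta^\top G^{-1}X=(1-\|\theta\|^2)\,\theta^\top G^{-1}\theta$. This is positive on the inner circle and negative on the outer one, so solutions cannot leave the annulus. The Poincar\'e--Bendixson theorem says that if a solution of a smooth planar system stays in a compact set without equilibria, then its limit set is a nonconstant periodic orbit. This gives the claim. The Fisher matrix is a valid choice of $G$: in chain $j$, the state $s_i$ has positive probability and its scores are nonzero multiples of the $j$th coordinate vector, so the matrix is positive definite.

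\medskip
For \textbf{Corollary 1(b)}, constant weights make $\eta$ a nonzero constant and give $\alpha(x)=\alpha_0x$ for a constant $\alpha_0$. So $B(x,y)=\alpha_0\nabla(xy)+\eta y\nabla x$ extends to a continuous bilinear map from $C^2\times C^2$ to $C^1$ on the ball, and every smooth field $X$ satisfies
\begin{equation}\label{eq:X}
X=\sum_{j=1}^nB\big(\theta_j,\,X_j/\eta\big)-B\Big(1,\,\sum_{j=1}^n\theta_jX_j/\eta\Big).
\end{equation}
Let $\sigma$ be the logistic function, and let $\mathcal N$ be the linear span of the functions $\sigma(u^\top\theta+u_0)$. Give action $1$ an affine logit in each state and give the other actions logit zero. Then the fixed probabilities $\bar p_k$ are available, $x$ can be any function $\sigma(u^\top\theta+u_0)$, and, independently, $y$ can be any function $r(2\sigma(u^\top\theta+u_0)-1)$. Both families contain nonzero constants, so both span $\mathcal N$. By bilinearity, adding chains realizes every finite sum of fields $B(x,y)$ with $x,y\in\mathcal N$. Because $\sigma$ is smooth and not a polynomial, any $C^2$ function can be approximated by elements of $\mathcal N$, uniformly on compact sets and together with its derivatives up to order two \citep[Theorem 4.1]{Pinkus}. Applying this to each argument of $B$ in \eqref{eq:X} proves the claim for $F_w$.

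For the natural gradient, let $M_0$ be a one-step MDP with zero rewards and $n$ equally likely initial states, where action $1$ has logit $\theta_j$ in the $j$th state. Its Fisher matrix $G_0$ is smooth and positive definite. Choose an MDP $M_1$ as above whose field $F$ approximates $G_0X$, and call its Fisher matrix $G_1$. Start in $M_1$ with probability $\epsilon$ and in $M_0$ otherwise, and divide all rewards by $\epsilon$. The field is still $F$, and $G=(1-\epsilon)G_0+\epsilon G_1$. As $\epsilon\to0$, $G^{-1}F$ converges in $C^1$ on the ball to $G_0^{-1}F$, which can be made arbitrarily close to $X$. This proves Corollary 1.

\medskip
We now prove \textbf{Theorem 2}. If $c_t=\beta_tL_t$, then the action probabilities cancel:
\[
\E[L_tv_\theta(S_t)]=\sum_\tau D(\tau)\,b^{-t}v_\theta(s_t)=\sum_s\Pr(S_t{=}s\,|\,\text{uniform})\,v_\theta(s).
\]
So $J_c=\sum_s\nu(s)v_\theta(s)$, where $\nu$ does not depend on the policy. If every $\beta_t\geq0$, then $\nu\geq0$ and the ordering is preserved. If every $\beta_t>0$, then $\nu$ is positive on all nonterminal states, because they are reachable, and the ordering is preserved strictly.

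Conversely, suppose that $J_c$ preserves the ordering in every MDP. The function $c_0$ is a constant $\beta_0$. For $t\geq1$, take the chain of length $t$ with different rewards: every action in $s_t$ earns $1$, action $1$ in $s_{t-1}$ earns $-\gamma$, and all other rewards are zero. Every policy then has $v(s_t)=1$ and $v(s_k)=0$ for $k<t$. All policies are tied in the ordering, so $J_c=p_0\cdots p_{t-1}c_t$ is constant on $(0,1)^t$. That is, $c_t=\beta_tL_t$ for some real $\beta_t$. Now restore the original rewards with $r=1$, so that \eqref{eq:chain} becomes
\[
J_c=(2p_t-1)\sum_{k=0}^{t}\gamma^{t-k}\beta_kb^{-k}\,p_k\cdots p_{t-1}.
\]
Increasing $p_t$ lowers the value of no state, so the sum is nonnegative. For $t=0$ this says that $\beta_0\geq0$, and for $t\geq1$ letting $p_{t-1}\to0$ gives $\beta_t\geq0$. This proves Theorem 2.

For these objectives $p_ic_t$ does not depend on $p_i$, so \eqref{eq:cond} gives $w(i,t)=0$ for $i<t$. Since $\E[L_k]=1$, we have $\E[w(t,t)]=\sum_{k\leq t}\gamma^{t-k}\beta_k$. This equals one for all $t$ exactly when $\beta_0=1$ and $\beta_t=1-\gamma$ for $t\geq1$. These values give $g$, and its gradient is \eqref{eq:lam} with $\lambda_t=w(t,t)$.

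\medskip
For \textbf{Theorem 3(a)} we use the policy improvement theorem \citep[Section 4.2]{SB}: if $\sum_a\pi'(s,a)q_\pi(s,a)\geq v_\pi(s)$ for all $s$, then $v_{\pi'}\geq v_\pi$ in all states. Fix $\pi$ and a nonterminal state $s$. For $\zeta\in\mathbb R^b$ with $\sum_a\zeta_a=0$, let $J'(\zeta)$ be the derivative of $J$ when $\pi(s,\cdot)$ moves in direction $\zeta$, and let $Q(\zeta)=\sum_a\zeta_aq_\pi(s,a)$. If $Q(\zeta)\geq0$, then a small move in direction $\zeta$ lowers no value, so $J'(\zeta)\geq0$. Applying this to $\pm\zeta$ shows that the linear functional $J'$ vanishes on the kernel of $Q$. Hence $J'=m(s,\pi)\,Q$ for some $m(s,\pi)\geq0$, where we may take $m(s,\pi)=0$ if $Q=0$. By the chain rule,
\begin{equation}\label{eq:m}
\nabla J=\sum_sm(s,\pi)\sum_aq_\pi(s,a)\,\frac{\partial\pi(s,a,\theta)}{\partial\theta}.
\end{equation}
Set $\lambda_t=m(s,\pi)/\sum_{k<h}\Pr(S_k{=}s)$ when $S_t$ is the nonterminal state $s$, and $\lambda_t=0$ in the terminal state. The denominator is positive because $s$ is reachable, and with these weights \eqref{eq:lam} equals \eqref{eq:m}.

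\medskip
For \textbf{Theorem 3(b)}, let the state at each time $k\leq t$ be the sequence $(A_0,\dots,A_{k-1})$. Call the states at time $t$ \emph{leaves}. In a leaf, action $1$ earns reward $1$ and every action ends the episode. All other rewards are zero. The state determines the history, so for any weights that represent $\nabla J$ as in part (a), equation \eqref{eq:m} holds with $m(s,\pi)=\E[\lambda_k\mathbf 1\{S_k{=}s\}]$ for each state $s$ at time $k$. The hypothesis on the weights becomes
\begin{equation}\label{eq:budget}
\sum_{s\text{ at time }k}m(s,\pi)\leq1\qquad\text{for all }k\leq t\text{ and all }\pi.
\end{equation}
Call a policy \emph{open-loop} if it is uniform in the leaves and, for each $k<t$, uses one distribution $\mu_k$ in all states at time $k$. For a suffix $\bar a=(a_k,\dots,a_{t-1})$, let $W(\bar a,\pi)$ be the sum of $m(x,\pi)$ over the leaves $x$ that end in $\bar a$.

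We first bound how much weight these leaves can gain when the policy steers toward them. Suppose that the open-loop policies $\pi$ and $\pi'$ differ only at time $k<t$, and that $\Delta=\mu'_k(a_k)-\mu_k(a_k)\geq0$. We claim that
\begin{equation}\label{eq:key}
W(\bar a,\pi')\leq W(\bar a,\pi)+\gamma^{t-k}\,\Delta\,\Pi,\qquad\text{where}\quad\Pi=\prod_{j=k+1}^{t-1}\mu_j(a_j).
\end{equation}
To see this, define $\pi_{u,\epsilon}$ for $u\in[0,1]$ and $0\leq\epsilon<1/b$ by making two changes to $\pi$. At time $k$, use $(1-u)\mu_k+u\mu'_k$. In each leaf that ends in $\bar a$, move probability $\epsilon$ from action $2$ to action $1$. Under $\pi_{u,\epsilon}$, every state $s$ at time $k$ has the same action-values,
\[
q(s,a)=\gamma^{t-k}\big(1/b+\epsilon\,\Pi\,\mathbf 1\{a=a_k\}\big).
\]
So \eqref{eq:m} and \eqref{eq:budget} give
\[
\frac{\partial}{\partial u}J(\pi_{u,\epsilon})=\epsilon\,\gamma^{t-k}\Delta\,\Pi\sum_{s\text{ at time }k}m(s,\pi_{u,\epsilon})\leq\epsilon\,\gamma^{t-k}\Delta\,\Pi .
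\]
Integrating over $u$ shows that $\phi(\epsilon)=J(\pi_{1,\epsilon})-J(\pi_{0,\epsilon})$ satisfies $\phi(0)=0$ and $\phi(\epsilon)\leq\epsilon\gamma^{t-k}\Delta\Pi$. Hence $\phi'(0)\leq\gamma^{t-k}\Delta\Pi$. In a leaf the values of actions $1$ and $2$ differ by one, so \eqref{eq:m} also gives $\phi'(0)=W(\bar a,\pi')-W(\bar a,\pi)$. This proves \eqref{eq:key}.

We now choose the leaf one action at a time, from the last action to the first. Let $\pi_t$ be the uniform policy and let $\bar a_t$ be the empty suffix. Write $W_k=W(\bar a_k,\pi_k)$, so that $W_t\leq1$ by \eqref{eq:budget}. Suppose that $\bar a_{k+1}$ and $\pi_{k+1}$ have been chosen, with $\pi_{k+1}$ open-loop and uniform at times $0,\dots,k$. The leaves that end in $\bar a_{k+1}$ split into $b$ groups according to the action at time $k$. So for some $a_k$, the suffix $\bar a_k=(a_k,\bar a_{k+1})$ has $W(\bar a_k,\pi_{k+1})\leq W_{k+1}/b$. Obtain $\pi_k$ from $\pi_{k+1}$ by replacing $\mu_k$ with a positive distribution that gives $a_k$ probability at least $\max\{1/b,\,1-\delta/t\}$. Then $0\leq\Delta\leq1-1/b$ and $\Pi\leq1$, so \eqref{eq:key} gives
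\[
W_k\leq\frac{W_{k+1}}{b}+\Big(1-\frac1b\Big)\gamma^{t-k}.
\]
The suffix $\bar a_0$ is a single leaf $x$, and $\Pr(S_t{=}x\,|\,\pi_0)\geq(1-\delta/t)^t\geq1-\delta$. Unrolling the recursion and collecting powers of $b$,
\[
m(x,\pi_0)=W_0\leq b^{-t}+\sum_{k=0}^{t-1}\big(b^{-k}-b^{-k-1}\big)\gamma^{t-k}=\gamma^t+(1-\gamma)\sum_{k=1}^t\gamma^{t-k}b^{-k}=\kappa_t .
\]
When $S_t=x$ we therefore have $\lambda_t=m(x,\pi_0)/\Pr(S_t{=}x\,|\,\pi_0)\leq\kappa_t/(1-\delta)$, which is the first bound.

Finally, suppose that $\E[\lambda_t^2]\leq C$ for all policies. Let $\tilde\pi$ differ from $\pi_0$ only at time $0$, where it gives $a_0$ a probability $\epsilon<1/b$. By the Cauchy--Schwarz inequality, $m(x,\tilde\pi)\leq\sqrt{C\Pr(S_t{=}x\,|\,\tilde\pi)}\leq\sqrt{C\epsilon}$. Applying \eqref{eq:key} with $k=0$ to the change from $\tilde\pi$ to $\pi_0$, for which $\Delta\Pi\leq\Pr(S_t{=}x\,|\,\pi_0)$, gives
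\[
m(x,\pi_0)\leq\sqrt{C\epsilon}+\gamma^t\Pr(S_t{=}x\,|\,\pi_0).
\]
Letting $\epsilon\to0$ shows that, under $\pi_0$, $\lambda_t\leq\gamma^t$ when $S_t=x$. This proves Theorem 3.

\end{document}
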